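\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\SMG}{\textsc{SMG}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Stable marriage with random intransitive preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the stable marriage problem with general preferences, due to Farczadi, Georgiou and K\"onemann, the women's preferences may have cycles and a stable matching need not exist. We ask how likely it is to exist. Our markets have $n$ men with independent uniformly random lists and $n$ women with independent asymmetric relations. The distribution of each relation is arbitrary, provided that it is invariant under renaming the men. We reduce the question to one about isolated women. Let every woman meet random men at unit rate, and let $H$ be the first time at which each woman has a Condorcet winner among the men she has met. For every fixed $\delta\in(0,1)$, the probability that a stable matching exists lies, up to $o(1)$, between $\Pr[H\le(1-\delta)n/\ln n]$ and $\Pr[H\le(1+\delta)n/\ln n]$.

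It follows that such markets tolerate very little inconsistency. If the women have uniformly random rankings and each comparison is reversed independently with probability $\lambda/(n\ln n)$, the probability of existence converges to a limit in $(0,1)$, which we identify. If even one woman decides by the majority of three independent random criteria, it tends to zero.
\end{abstract}

\section{Introduction}

Gale and Shapley \cite{GS} proved that $n$ men and $n$ women with totally ordered preferences can always be paired off stably. For random instances of their model, research has therefore concentrated on what the stable matchings look like: how many there are, how well each side fares, and how long the proposal algorithm takes \cite{Wilson,Knuth,P89,KMP,P92}.

People do not always compare alternatives transitively. Cycles appear when several criteria are weighed against each other \cite{May54}, when small differences go unnoticed \cite{Tversky}, and when mistakes are made. To accommodate them, Farczadi, Georgiou and K\"onemann \cite{FGK} introduced Stable Marriage with General Preferences (\SMG), in which men keep their total orders and each woman has a binary relation on the men. They showed that deciding the existence of a stable matching is NP-complete. They also showed that a deferred acceptance algorithm decides it when the relations are asymmetric.

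The asymmetric case contains all tournaments, and it is easy to build unsolvable instances in it. This leaves open whether such instances are typical. \emph{How much intransitivity can a large random market absorb before its last stable matching disappears?} The question is not answered by checking whether one particular matching survives. A woman whose suitors form a cycle rejects all of them. The proposals that follow may bring her a clear favourite, while creating new cycles elsewhere.

\medskip
\noindent\textbf{Contributions.} We call a random instance a \emph{neutral market} if the preferences of the $2n$ agents are independent, each man's list is uniformly random, and each woman's relation is asymmetric, with a distribution invariant under permutations of the men. The distributions may depend on the woman and on $n$. For example, one may take any $n$ asymmetric relations and relabel each of them at random.

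We compare the market with a \emph{sampling experiment} in which the women do not interact. Each woman meets the men in a random order, at the times of a Poisson process of rate one. Let $H$ be the first time at which every woman has a Condorcet winner among the men she has met, and $H=\infty$ if there is no such time. Write $p_n$ for the probability that the market has a stable matching. Our main result is proved in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$. Uniformly over all neutral markets, as $n\to\infty$,
\[
\Pr\Big[H\le \frac{(1-\delta)n}{\ln n}\Big]-o(1)\;\le\; p_n\;\le\;\Pr\Big[H\le \frac{(1+\delta)n}{\ln n}\Big]+o(1).
\]
\end{theorem}

No regularity of the relations is assumed. What replaces it is a small combinatorial fact: a set with no Condorcet winner has at most three members whose removal creates one.

In Section~\ref{sec:noise} we treat independent mistakes. Consider the Poisson process of intervals $[u,v)$, $0<u<v$, with intensity $2uv^{-2}\,du\,dv$. Let $F(\lambda)$ be the probability that these intervals fail to cover $[\lambda,\infty)$, and put $F(\infty)=0$.

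\begin{theorem}\label{thm:noise}
In a neutral market, let each woman's relation be obtained from a uniformly random ranking by reversing each comparison independently with probability $\varepsilon=\varepsilon(n)\le 1/2$. If $\varepsilon n\ln n\to\lambda\in[0,\infty]$, then $p_n\to F(\lambda)$. The function $F$ is continuous and strictly decreasing. For a constant $0<\kappa<\infty$,
\[
1-F(\lambda)\sim\kappa\lambda^2\quad(\lambda\to0),\qquad F(\lambda)\sim 2e^{-\lambda}\quad(\lambda\to\infty).
\]
\end{theorem}

For comparison, the man-optimal matching of the undisturbed instance rests on $(1+o(1))n\ln n$ comparisons \cite{P89,P92}, so it survives with limiting probability $e^{-\lambda}$. For small $\lambda$ the market thus repairs almost every failure of that matching. For large $\lambda$, all other matchings together only double the chance of a solution.

Other sources of intransitivity lead to quite different answers (Section~\ref{sec:other}).

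\begin{theorem}\label{thm:other}
The following hold in neutral markets.
\begin{enumerate}
\item[(a)] If one woman compares men by the majority of three independent uniformly random rankings, then $p_n\to0$, whatever the distributions of the other women.
\item[(b)] Let each woman give the men independent uniform marks in $[0,1]$. She follows the marks when they differ by more than $\rho=\rho(n)$, and tosses independent fair coins otherwise. Then $p_n\to1$ if $\rho\sqrt n\ln n\to0$, and $p_n\to0$ if $\rho\sqrt n\ln n\to\infty$.
\item[(c)] Let each woman rank $\ell$ random favourites, prefer them to all other men, and compare the other men by independent fair coins. For fixed $\gamma\in(0,1)$, we have $p_n\to1$ if $\ell\ge(1+\gamma)\ln^2n$, and $p_n\to0$ if $\ell\le(1-\gamma)\ln^2n$.
\end{enumerate}
\end{theorem}

The calculation for (c) also shows that the horizon $n/\ln n$ in Theorem~\ref{thm:main} cannot be replaced by any other constant multiple of it. We do not treat relations that fail to be asymmetric, and we do not know a closed form for $F$.

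\medskip
\noindent\textbf{Related work.} The study of cyclic pairwise preferences was continued by Aziz et al.\ \cite{Aziz} and by Cseh and Juhos \cite{CJ}. Their results concern worst-case complexity. We know of no earlier estimate of the probability that a large \SMG\ instance with cyclic preferences is solvable. Pittel \cite{P19} studied the expected number of stable matchings under random partial orders, and Peng and Garg \cite{PG} studied markets with noisy scores. Preferences remain transitive in both settings. For stable roommates, where solutions fail for a different reason, Chin and Michelen \cite{CM} recently proved that a random instance is typically unsolvable.

The known existence thresholds closest to ours are those for perfect stable matchings with incomplete lists, which appear at list length of order $\ln^2n$ \cite{P92,P24,PS}. Theorem~\ref{thm:other}(c) is their counterpart here, and we claim no novelty for its positive half.

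Several of our tools are borrowed. The algorithm is that of \cite{FGK}. Comparing deferred acceptance with coupon collecting goes back to Wilson and Knuth \cite{Wilson,Knuth}; for transitive preferences, $H$ is just the coupon collector's time. Runs prolonged by extra rejections were analysed in \cite{KMP}. Lemma~\ref{lem:moment} uses the integral method of Knuth and Pittel \cite{Knuth,P89}, and the horizon $n/\ln n$ is the men's average rank in the classical woman-optimal matching \cite{P89}. Lemma~\ref{lem:back} is an instance of backwards analysis \cite{Seidel,GW}. Coverings by Poisson intervals were studied by Mandelbrot and Shepp \cite{Mandelbrot,Shepp}.

\section{Definitions and notation}

The set of men is $B$ and the set of women is $C$, with $|B|=|C|=n$. An event holds \emph{with high probability} (whp) if its probability tends to one. In Section~\ref{sec:main} all estimates are uniform over neutral markets, and $n$ is assumed large.

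\subsection{Stable marriage with general preferences (\SMG)}

Each man $b$ has a total order $\succ_b$ on $C$, and each woman $c$ has a relation $\Rcal_c\subseteq B\times B$. We say that $b$ \emph{beats} $b'$ at $c$ if $(b,b')\in\Rcal_c$. All relations in this paper are \emph{asymmetric}: no two men beat each other. A pair $(b,c)$ \emph{blocks} a perfect matching $N$ if $c\succ_bN(b)$ and $N(c)$ does not beat $b$ at $c$. A perfect matching with no blocking pair is \emph{stable}.

A (Condorcet) \emph{winner} of $S\subseteq B$ at $c$ is a member of $S$ who beats all other members. A set has at most one winner, and the empty set has none. Thus $N$ is stable exactly when, for every $c$, the man $N(c)$ is the winner of $\{b:c\succeq_bN(b)\}$.

\subsection{The sampling experiment}

Give each woman $c$ a uniformly random ordering of $B$ and a Poisson process $X_c$ of rate one, all independent of each other and of the relations. Her \emph{sample} $S_c(t)$ consists of the first $\min(X_c(t),n)$ men in her ordering. She is \emph{decided} at time $t$ if $S_c(t)$ has a winner, and \emph{undecided} otherwise. A \emph{switch} is a time at which her status changes. A \emph{lapse} is a switch from decided to undecided.

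Let $w_c(k)$ be the probability that a given set of $\min(k,n)$ men has a winner at $c$. Put
\[
Q_c(t)=1-\Ex\, w_c(X_c(t)),\qquad m(t)=\sum_{c\in C}Q_c(t).
\]
The continuous function $m$ is the expected number of undecided women. At time $\frac12\ln n$ each sample is empty with probability $n^{-1/2}$, so
\begin{equation}\label{eq:early}
H\ge\tfrac12\ln n\quad\text{whp}.
\end{equation}
The \emph{distance} between two times $s,t>0$ will always mean $|\ln(t/s)|$.

\subsection{Deferred acceptance in continuous time}

Generate the men's lists from independent exponential \emph{scores} $E_{bc}$ of mean one, smaller scores being preferred. Each man has a \emph{counter} $x_b$, initially zero. At every moment the single man of least index is \emph{active}. His counter grows at unit speed, and when it reaches $E_{bc}$ he proposes to $c$. A woman holds the winner of the set of all men who have ever proposed to her, if there is one, and rejects everybody else.

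A man who is not the winner of a set containing him is not the winner of any superset. Hence rejections are final, and no man is held by two women. The run stops with \emph{success} when every woman holds a man, and with \emph{failure} when some man has been rejected by all women. The counters are then frozen. Until that moment, $\sum_bx_b(t)=t$.

The next lemma is \cite[Theorem~2]{FGK}, for this order of proposals.

\begin{lemma}\label{lem:da}
The run succeeds if and only if a stable matching exists. In that case it ends with a stable matching $N$, and $x_b=E_{bN(b)}$ for all $b$.
\end{lemma}
\begin{proof}
On success, the proposers of $c$ are the men with $c\succeq_bN(b)$, and $N(c)$ is their winner. So $N$ is stable. Each counter has stood still since its owner's last proposal.

Conversely, let $N$ be stable, and consider the first moment at which some man $b$ is rejected by $c=N(b)$. Then $b$ fails to beat another proposer $b'$ of $c$. Since $b'$ has not been rejected by $N(b')$, we have $c\succ_{b'}N(b')$, and $(b',c)$ blocks $N$. So there is no such moment, and the run cannot fail. \qed
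\end{proof}

No counter exceeds the largest score. Therefore
\begin{equation}\label{eq:max}
\text{whp all counters stay below }3\ln n.
\end{equation}
For $\eta>0$, let $\Delta_\eta(t)$ be the sum of those counters $x_b(t)$ that exceed $\eta$. It is nondecreasing in $t$.

\section{Results for neutral markets}\label{sec:main}

We shall see that the run is the sampling experiment with each woman's clock slightly delayed. We first show that small delays do not matter, and then that the delays are small.

\subsection{The sampling experiment in reverse}

\begin{lemma}\label{lem:three}
Fix an asymmetric relation. If $S$ has no winner, then $S\setminus\{z\}$ has a winner for at most three $z\in S$. If $S$ has a winner, then $S\setminus\{z\}$ lacks one for at most one $z\in S$.
\end{lemma}
\begin{proof}
Suppose $S$ has no winner and $S\setminus\{z\}$ has the winner $a(z)$. Then $z$ is the unique other member of $S$ whom $a(z)$ fails to beat. In particular the map $z\mapsto a(z)$ is injective. Let $r$ be the size of its image. By asymmetry, in each pair from the image one man fails to beat the other. Each man in the image fails only once, so $\binom r2\le r$ and $r\le3$. For the second claim, a winner remains a winner unless he is removed. \qed
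\end{proof}

\begin{lemma}\label{lem:back}
For every woman $c$, all $0<s<t$ and all $h>0$:
\begin{enumerate}
\item[(i)] given that $c$ is undecided at $t$, she is undecided throughout $[s,t]$ with probability at least $(s/t)^3$;
\item[(ii)] the expected number of her lapses in $(s,t]$ is at most $3\int_s^tQ_c(y)\,dy/y$;
\item[(iii)] the expected number of her switches in $(s,t]$ that follow another of her switches at distance at most $h$ is at most $3h$ times the expected number of her switches in $(s,t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\Rcal_c$, and observe $(X_c,S_c)$ at time $te^{-y}$ as $y$ increases from $0$. Given $X_c(t)$, the arrival times are independent and uniform in $[0,t]$, and the ordering of the men is uniform. We therefore see a Markov chain. While $X_c>n$ the sample does not change, and once $X_c\le n$ each member of the sample is deleted at rate one. By Lemma~\ref{lem:three}, the status of $c$ changes at rate at most $3$ in every state. This gives (i). Lapses are the moments at which the reversed chain leaves the undecided states, which gives (ii). The strong Markov property at each switch gives (iii). \qed
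\end{proof}

Part (i) and the independence of the women imply, for $s<t$, that
\begin{gather}
m(t)\le(t/s)^3\,m(s),\label{eq:cubic}\\
\Pr\big[\text{no woman is undecided throughout }[s,t]\big]\le\exp\big(-(s/t)^3m(t)\big).\label{eq:cover}
\end{gather}

Call a time $t$ \emph{$h$-admissible} if each woman is decided at some time in $[te^{-h},t]$. These times may differ from woman to woman. The next lemma synchronizes them.

\begin{lemma}\label{lem:sync}
Let $s>0$ and $0<h\le1/10$. Outside an event of probability $O(h^{1/3})$, with an absolute implied constant, the following holds. For every $h$-admissible $t\in[s,2s]$ there is $t'\le t$ such that all women are decided throughout $[t',t'e^h]$.
\end{lemma}
\begin{proof}
Put $L=h^{-1/3}$. Let $a$ be the first time in $[s,2s]$ with $m(a)\le L$, or $a=2s$ if there is none. If $a>s$, then $m(a)\ge L$. In that case, by \eqref{eq:cover}, some woman is undecided throughout $[s/2,a]$ except with probability $e^{-L/64}=O(h^{1/3})$, and then no time in $[s,a]$ is admissible. It remains to treat $t\in[a,2s]$ under the assumption $m(a)\le L$.

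By \eqref{eq:cubic}, $m\le64L$ on $[a,4a]$. By Lemma~\ref{lem:back}(ii), the expected total number of lapses in $(a,4a]$ is $O(L)$. A woman's other switches there are no more numerous than her lapses, plus one if she is undecided at $a$. So the expected total number of switches is $O(L)$ too. We discard three events.
\begin{enumerate}
\item Some woman is undecided at $a$ but decided at some time in $[ae^{-h},a]$. By Lemma~\ref{lem:back}(i), this has probability at most $3hL$.
\item There is a lapse in $(a,ae^{2h}]$. By Lemma~\ref{lem:back}(ii), this has probability $O(hL)$.
\item The interval $(a,4a]$ contains a lapse and another switch at distance at most $2h$ from it. For two switches of the same woman, Lemma~\ref{lem:back}(iii) bounds the probability by $O(hL)$. For different women, condition on the history of the woman making the other switch. By independence and Lemma~\ref{lem:back}(ii), the remaining women have $O(hL)$ expected lapses near each of her switches. The probability is thus $O(hL^2)$.
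\end{enumerate}
The discarded events have total probability $O(h^{1/3})$.

Let $t\in[a,2s]$ be admissible, and put $t_0=\max(a,te^{-h})$. Since the first event fails, each woman is decided at some time in $[t_0,t]$. If there is no lapse in $(t_0,te^h]$, we can take $t'=t$.

Otherwise let $u$ be such a lapse. Since the second event fails, the interval $[ue^{-2h},ue^{2h}]$ lies in $(a,4a]$. Since the third fails, it contains no other switch. It also contains $[te^{-h},t]$, so every woman except the one who lapses is decided on all of it. Hence all women are decided on $[ue^{-2h},u)$, and we take $t'=ue^{-2h}$. \qed
\end{proof}

\subsection{Coupling the algorithm with the experiment}

By the \emph{run} we mean the record of the proposals, their times, and the comparisons among each woman's proposers.

\begin{lemma}\label{lem:couple}
The run and the sampling experiment can be realized on one probability space, together with clocks $\Lambda_c$, so that the following holds at all times $t$ up to and including the end of the run. Woman $c$ holds a man at time $t$ if and only if she is decided at time $\Lambda_c(t)$, and for every $\eta>0$,
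\begin{equation}\label{eq:delay}
t-\eta X_c(t)-\Delta_\eta(t)\le\Lambda_c(t)\le t.
\end{equation}
\end{lemma}
\begin{proof}
The past of the run reveals nothing about an unused score $E_{bc}$ except that it exceeds $x_b$. It reveals nothing about $\Rcal_c$ except its restriction to the proposers of $c$. Hence the law of the run is determined by two rules.
\begin{itemize}
\item[--] Given the past, the active man proposes at rate one to each woman he has not yet approached.
\item[--] When $c$ receives her $(j+1)$st proposal, the new comparisons follow the conditional law of $\Rcal_c$ on $j+1$ men, given its restriction to the first $j$. By invariance, the names of these men are irrelevant.
\end{itemize}

Now start from the sampling experiment. Let $\Lambda_c$ advance at unit speed while the active man has not yet proposed to $c$, and stand still otherwise. When $X_c(\Lambda_c)$ jumps, let the active man propose to $c$. Compare her $i$th and $j$th proposers as she compares the $i$th and $j$th men of her ordering. This process obeys both rules, so it has the law of the run.

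The proposers of $c$ at time $t$ form a copy of $S_c(\Lambda_c(t))$, which proves the first claim. Her clock stands still only while one of these proposers is active. So $t-\Lambda_c(t)$ is at most the sum of their counters. There are at most $X_c(t)$ of them, and \eqref{eq:delay} follows. \qed
\end{proof}

\subsection{Bounds on the counters}

The next two lemmas concern only the law of the run, so each may be proved in any realization of it. The first controls a run in progress.

\begin{lemma}\label{lem:tail}
For every man $b$ and all $t,\eta>0$,
\begin{align*}
\Pr[x_b(t)>\eta]&\le\exp\big(-(1-e^{-\eta})(n-m(t))/t\big),\\
\Pr[\text{all women have rejected $b$ by time }t]&\le\exp\big(-(n-m(t))/t\big).
\end{align*}
\end{lemma}
\begin{proof}
Modify the preceding construction. Man $b$ keeps his own scores $E_{bc}$, and at every woman he plays the role of the first man of her ordering. The proposals of the other men are generated by the clocks, which now also stand still while $b$ is active. These proposers play the roles of the second, third and later men of the ordering. The two rules still hold.

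Call $c$ \emph{safe} if the first man of her ordering is the winner of the first $\min(X_c(t)+1,n)$. A safe woman does not reject $b$ by time $t$. The women are safe independently of each other and of the scores of $b$. By symmetry,
\[
\Pr[c\text{ is safe}]\ge\sum_{k\ge0}e^{-t}\frac{t^k}{k!}\cdot\frac{w_c(k+1)}{k+1}=\frac{1-Q_c(t)}{t}.
\]
If $x_b(t)>\eta$, then no woman with $E_{bc}\le\eta$ is safe. If all women have rejected $b$, then no woman is safe. Both bounds follow. \qed
\end{proof}

Lemma~\ref{lem:tail} is useless when almost all women are undecided. The next lemma has no such limitation, but it applies only at the end of a successful run. A \emph{scale} is a power of two $s$ with $\frac14\ln n\le s\le2n/\ln n$. Put $\eta_s=(s/n)^{1/3}$.

\begin{lemma}\label{lem:moment}
Fix $\delta\in(0,1)$. Whp the following holds. If the run succeeds at time $t$, then $\frac12\ln n\le t\le(1+\delta)n/\ln n$, and $\Delta_{\eta_s}(t)\le\eta_ss$ for the scale $s$ with $s\le t<2s$.
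\end{lemma}
\begin{proof}
For a perfect matching $N$ put $x_b=E_{bN(b)}$, $u_b=1-e^{-x_b}$ and $\sigma=\sum_bu_b$. We bound the expected number of stable matchings whose vector $u$ is atypical.

For fixed $N$, the vector $u$ is uniform in $[0,1]^n$. Let $k_c=|\{b:E_{bc}\le x_b\}|$. Given all scores, $N$ is stable with probability $\prod_cw_c(k_c)/k_c\le\prod_c1/k_c$. Given only $u$, the $k_c$ are independent, and
\[
\Ex[1/k_c\mid u]=\int_0^1\prod_{b\ne N(c)}(1-yu_b)\,dy\le\varphi(\sigma-u_{N(c)}),
\]
where $\varphi(z)=\int_0^1e^{-yz}\,dy=(1-e^{-z})/z$. Hence $\Pr[N\text{ is stable}\mid u]\le\prod_b\varphi(\sigma-u_b)$.

Let $Y=(Y_b)$ consist of independent exponentials of mean one, and let $\|Y\|$ be their sum. Then $Y/\|Y\|$ is uniform on the simplex. So for nonnegative $f$ on the positive orthant,
\begin{equation}\label{eq:polar}
n!\int f(u)\,du=n\int_0^\infty\sigma^{n-1}\,\Ex f\big(\sigma Y/\|Y\|\big)\,d\sigma.
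\end{equation}

\emph{Small $\sigma$.} We have $\varphi(\sigma-u_b)\le e^{u_b}\varphi(\sigma)$. By \eqref{eq:polar}, the expected number of stable matchings with $\sigma\le\frac12\ln n$ is at most
\[
n\int_0^{\frac12\ln n}e^\sigma(1-e^{-\sigma})^n\,\frac{d\sigma}\sigma\le n^{3/2}(\ln n)(1-n^{-1/2})^{n-1}=o(1).
\]

For $\sigma\ge2$, the inequality $1-z\ge4^{-z}$ on $[0,\frac12]$ gives
\[
\prod_b\varphi(\sigma-u_b)\le\sigma^{-n}\prod_b(1-u_b/\sigma)^{-1}\le4\sigma^{-n}.
\]
Hence, for $A\subseteq[0,1]^n$, the expected number of stable matchings with $\sigma\ge2$ and $u\in A$ is at most
\[
4n\int_2^n\Pr\big[\sigma Y/\|Y\|\in A\big]\,\frac{d\sigma}{\sigma}.
\]
This is $o(1)$ if the probability inside is $O(n^{-2})$ uniformly in $\sigma$. In particular we may assume $n/2\le\|Y\|\le(1+\delta/4)n$, which fails with exponentially small probability.

\emph{Large $\sigma$.} Let $\sigma>(1+\delta/2)n/\ln n$. Then $u\in[0,1]^n$ forces $Y_b\le\beta\ln n$ for all $b$, where $\beta=(1+\delta/4)/(1+\delta/2)<1$. This has probability at most $\exp(-n^{1-\beta})$.

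\emph{Large coordinates.} For the remaining $\sigma$, put $\zeta=(\sigma/2n)^{1/3}$ and $r=\zeta\sigma/(6\ln n)$. Call $b$ \emph{heavy} if $u_b>\zeta/2$. A heavy man has $Y_b>1/(8\zeta^2)$, and these events are independent, each of probability $\pi=\exp(-1/(8\zeta^2))$. If $\sigma\le n/\ln^3n$, then $n\pi\le n\exp(-\frac18\ln^2n)$. Otherwise $r\ge n/(12\ln^5n)$ and $n\pi\le n\exp(-\frac18\ln^{2/3}n)=o(r)$, so more than $r$ of the events occur with probability at most $2^{-r}$. In both cases, the probability of more than $r$ heavy men is $O(n^{-2})$.

Thus whp every stable matching has $\frac12\ln n\le\sigma\le(1+\delta/2)n/\ln n$ and at most $r$ heavy men. Apply this to the matching produced by the run. By \eqref{eq:max}, the counters of the heavy men sum to at most $\zeta\sigma/2$. Since $u_b\le x_b\le u_b/(1-u_b)$,
\[
\sigma\le t\le\frac{\sigma}{1-\zeta/2}+\frac{\zeta\sigma}2=(1+o(1))\sigma.
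\]
This gives the range of $t$. Finally, $s>\sigma/2$ and so $\eta_s\ge\zeta$. Every man with $x_b>\eta_s$ is therefore heavy, and $\Delta_{\eta_s}(t)\le\zeta\sigma/2\le\eta_ss$. \qed
\end{proof}

\subsection{The existence criterion (Proof of Theorem \ref{thm:main})}

We work in the coupling of Lemma~\ref{lem:couple}. Put $h_s=25\eta_s$. The scales form a geometric sequence, so $\sum_sh_s^{1/3}=O(\ln^{-1/9}n)$. Hence whp the conclusion of Lemma~\ref{lem:sync} holds at every scale $s$, with $h=h_s$.

Also $\Pr[X_c(4s)>20s]\le e^{4s(e-1)-20s}\le n^{-3}$. So whp $X_c(4s)\le20s$ for all women and all scales. We assume both of these events. Then \eqref{eq:delay} shows, for every $t\in[s,4s]$ up to the end of the run, that
\begin{equation}\label{eq:close}
\Delta_{\eta_s}(t)\le\eta_ss\quad\Longrightarrow\quad te^{-h_s}\le(1-21\eta_s)t\le\Lambda_c(t)\le t\ \text{ for all }c.
\end{equation}

\emph{Upper bound.} Assume also the event of Lemma~\ref{lem:moment}, and let the run succeed at time $t\in[s,2s)$. Every woman $c$ is decided at $\Lambda_c(t)$, so $t$ is $h_s$-admissible by \eqref{eq:close}. Lemma~\ref{lem:sync} gives $H\le t\le(1+\delta)n/\ln n$. By Lemma~\ref{lem:da}, this proves the upper bound.

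\emph{Lower bound.} Put $\theta_s=\min(4s,(1-\delta/2)n/\ln n)$. Call the scale $s$ \emph{live} if $m(\theta_s)\le\sqrt n$. There are $O(\ln n)$ scales, and whp the following three statements hold for all of them.
\begin{enumerate}
\item If $s$ is not live, some woman is undecided throughout $[\theta_s/4,\theta_s]$. By \eqref{eq:cover}, this fails with probability at most $e^{-\sqrt n/64}$.
\item If $s$ is live, the run has not failed by time $\theta_s$. By Lemma~\ref{lem:tail}, this fails with probability at most $n\exp(-(n-\sqrt n)/\theta_s)\le n^{-\delta/2}$.
\item If $s$ is live, then $\Delta_{\eta_s}(\theta_s)\le\eta_ss$. Indeed, Lemma~\ref{lem:tail} gives $\Pr[x_b(\theta_s)>\eta_s]\le\exp(-\frac1{16}(n/s)^{2/3})$. By Markov's inequality, more than $\eta_ss/(3\ln n)$ counters exceed $\eta_s$ with probability at most
\[
3(\ln n)(n/s)^{4/3}\exp\big(-\tfrac1{16}(n/s)^{2/3}\big).
\]
Since $n/s\ge\frac12\ln n$, these bounds sum to $o(1)$. Now apply \eqref{eq:max}.
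\end{enumerate}

Assume these statements and \eqref{eq:early}, and suppose that $H\le(1-\delta)n/\ln n$. Let $s$ be the scale with $s\le H<2s$, and put $t=He^{h_s}$. Then $\theta_s/4\le H\le t\le\theta_s$, so $s$ is live by the first statement.

The time $H$ is $h_s$-admissible, and there is no earlier time at which all women are decided. Lemma~\ref{lem:sync} therefore shows that all women are decided throughout $[H,t]$. If the run had not stopped by time $t$, the third statement and \eqref{eq:close} would give $\Lambda_c(t)\in[H,t]$ for all $c$. Every woman would then hold a man, a contradiction. So the run stops by time $t$, and by the second statement it succeeds. Lemma~\ref{lem:da} completes the proof. \qed

\medskip
Often it is enough to know the function $m$.

\begin{corollary}\label{cor:m}
Fix $\delta\in(0,1)$, and consider a sequence of neutral markets.
\begin{enumerate}
\item[(i)] If $m(t_n)\to0$ for some $t_n\le(1-\delta)n/\ln n$, then $p_n\to1$.
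\item[(ii)] Let $t$ range over the numbers $2^{-i}(1+\delta)n/\ln n$, $i\ge0$, that are at least $\frac12\ln n$. If $\sum_te^{-m(t)/8}\to0$, then $p_n\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}. For (i) use $\Pr[H>t]\le m(t)$. For (ii) use \eqref{eq:early}, and apply \eqref{eq:cover} to each interval $[t/2,t]$. \qed
\end{proof}

\section{Reversed comparisons (Proof of Theorem \ref{thm:noise})}\label{sec:noise}

All women now have the same function $w_c=w$. The proof consists of three lemmas. The first confines $H$ to times of order $\ln n$.

\begin{lemma}\label{lem:tight}
We have $m(t)\le ne^{-t}+\varepsilon nt$. Moreover, there is an absolute constant $\alpha>0$ such that, for every fixed $A\ge\frac12$,
\[
\Pr[A\ln n\le H\le2n/\ln n]\le\sum_{i\ge1}\exp(-\alpha2^iA\,\varepsilon n\ln n)+o(1).
\]
\end{lemma}
\begin{proof}
The best of $k\ge1$ men is their winner unless one of his $k-1$ comparisons is reversed. This gives the first claim.

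For $1\le k\le n$ we have $w(k)=\sum_{i=1}^k\varepsilon^{i-1}(1-\varepsilon)^{k-i}\ge k\varepsilon^{k-1}$. Hence, for $2\le k<n$,
\[
w(k+1)=(1-\varepsilon)w(k)+\varepsilon^k\le(1-\varepsilon/2)\,w(k).
\]
So $w(k)\le e^{-\varepsilon(k-2)/2}$ for $2\le k\le n$. It follows that $m(t)=\Omega(n\min(1,\varepsilon t))$ for $\frac12\ln n\le t\le4n/\ln n$. Apply \eqref{eq:cover} to the $O(\ln n)$ intervals $[2^{i-1}A\ln n,2^iA\ln n]$ needed to cover the range. \qed
\end{proof}

If $\lambda=0$, then $m(2\ln n)\to0$ and $p_n\to1=F(0)$ by Corollary~\ref{cor:m}. If $\lambda=\infty$, then Lemma~\ref{lem:tight} with $A=\frac12$, together with \eqref{eq:early} and Theorem~\ref{thm:main}, gives $p_n\to0$. From now on let $0<\lambda<\infty$, and let $\Pi$ be the Poisson process of intervals that defines $F$.

\begin{lemma}\label{lem:poisson}
For fixed $A>1$, the probability that $H\le A\ln n$ converges to the probability that $\Pi$ does not cover $[\lambda,A\lambda]$.
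\end{lemma}
\begin{proof}
Let $K=\lceil\ln^2n\rceil$. A given woman meets more than $K$ men by time $2A\ln n$ with probability $o(1/n)$. She has two reversed comparisons among her first $K$ men with probability $O(K^4\varepsilon^2)=o(1/n)$. Whp neither happens to any woman.

Suppose a sample contains exactly one reversed pair, with $a$ ranked above $z$. If $a$ is not the best man in the sample, the best man wins. If $a$ is best and $z$ is second, then $z$ wins. Otherwise there is no winner.

Associate with each reversed pair its \emph{spell}: the interval of times, possibly empty, at which both men are in the sample and $a$ is the best. Consider a woman's $j$th arrival, $j\ge2$. With probability $1/j$ he is the best so far, and then a reversal of any of his $j-1$ comparisons starts a spell. Otherwise only his comparison with the best can do so. The expected number of spells starting at this arrival is therefore
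\[
\frac1j(j-1)\varepsilon+\frac{j-1}j\,\varepsilon=\frac{2\varepsilon(j-1)}j.
\]
Spells that start with $z$ in second place contribute $2\varepsilon/j$ to this. Summed over all women and all $j\le K$, their expected number is $O(n\varepsilon\ln K)=o(1)$. If $z$ is not second at the start of a spell, he is never second during it.

Thus whp, up to time $A\ln n$, a woman is undecided exactly during her spells and before her first arrival. The last of the $n$ first arrivals occurs at time $(1+o(1))\ln n$ in probability.

Now measure time in units of $\ln n$, and fix $0<x<y\le2A$. An arrival at time $x$ is the woman's $J$th, where $J-1$ is Poisson with mean $x\ln n$. The number $J'$ of her arrivals in $(x,y]$ is independent of $J$ and Poisson with mean $(y-x)\ln n$. We may ignore the event $J+J'>n$, whose probability tends to zero uniformly.

A spell starting at $x$ lasts beyond $y$ exactly when the best of the first $J+J'$ men is among the first $J$. This has probability $J/(J+J')$, independently of the relative order of the first $J$ men and of the reversals. Summed over all women, the expected number of spells that start in $dx$ and last beyond $y$ is thus
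\[
\varepsilon n\ln n\left(\Ex\,\frac{2(J-1)}{J+J'}+o(1)\right)dx\;\longrightarrow\;\frac{2\lambda x}{y}\,dx,
\]
and these densities are uniformly bounded.

Keep the spells that start by time $A$, and truncate them at $2A$. The women are independent and identically distributed, and each has two such spells with probability $o(1/n)$. By the Poisson limit theorem, the spells converge in distribution to the Poisson process of intensity $2\lambda uv^{-2}\,du\,dv$, restricted and truncated in the same way.

Almost surely the limit has finitely many intervals, and their endpoints in $[0,2A)$ are distinct from each other and from $1$ and $A$. So whether they cover $[1,A]$ is unaffected by small perturbations of the endpoints and of the point $1$. Hence $\Pr[H\le A\ln n]$ converges to the probability that they do not cover $[1,A]$. Multiplying all times by $\lambda$ turns the limit process into $\Pi$. \qed
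\end{proof}

Let $n\to\infty$ and then $A\to\infty$. Theorem~\ref{thm:main} and Lemmas~\ref{lem:tight} and~\ref{lem:poisson} give $p_n\to F(\lambda)$. The following lemma completes the proof of Theorem~\ref{thm:noise}.

\begin{lemma}
The function $F$ is continuous and strictly decreasing, and it has the asymptotic behaviour stated in Theorem~\ref{thm:noise}.
\end{lemma}
\begin{proof}
The left endpoints of $\Pi$ arrive at rate $2$, and an interval starting at $u$ extends beyond $v>u$ with probability $u/v$. So for $a\le x\le y$, the number of intervals that start in $(a,x)$ and extend beyond $y$ is Poisson with mean
\begin{equation}\label{eq:mean}
(x^2-a^2)/y.
\end{equation}
In particular, $x$ is uncovered with probability $e^{-x}$, and $[x,2x]$ contains an uncovered point with probability at most $e^{-x/2}$. The supremum $Z$ of the uncovered points is therefore almost surely positive and finite. It is the left endpoint of an interval, and $F(\lambda)=\Pr[Z>\lambda]$.

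Let $G_a(v)$ be the probability that the intervals starting after $a$ cover $[v,\infty)$. Then
\[
g(a)=\int_a^\infty\frac a{v^2}\,G_a(v)\,dv
\]
is the probability that they cover $[a,\infty)$ with the help of one extra interval starting at $a$. Intervals starting before $a$ are independent of those starting after $a$. By the Mecke formula for Poisson processes, $Z$ has density $2e^{-a}g(a)$, so
\begin{equation}\label{eq:F}
F(\lambda)=\int_\lambda^\infty2e^{-a}g(a)\,da,\qquad 1-F(\lambda)=\int_0^\lambda2e^{-a}g(a)\,da.
\end{equation}

Applying \eqref{eq:mean} to the intervals $[2^iv,2^{i+1}v]$ gives
\[
1-G_a(v)\le\sum_{i\ge0}\exp\big(-(2^iv-a)/2\big).
\]
Hence $g>0$, and $F$ is continuous and strictly decreasing. Moreover, for each fixed $\gamma>0$ we have $G_a((1+\gamma)a)\to1$ as $a\to\infty$, and $g(a)\ge G_a((1+\gamma)a)/(1+\gamma)$. So $g(a)\to1$, and $F(\lambda)\sim2e^{-\lambda}$.

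As $a$ decreases to $0$, $G_a(v)$ increases to $1-F(v)$. By monotone convergence,
\[
\frac{g(a)}a\longrightarrow\kappa:=\int_0^\infty\frac{1-F(v)}{v^2}\,dv>0.
\]
To see that $\kappa$ is finite, note that $G_a(v)\le1-e^{-v}\le\min(1,v)$. This gives $g(a)\le a(1+\ln(1/a))$ for $a\le1$, and then $1-F(v)=O(v^2\ln(1/v))$ near zero by \eqref{eq:F}. So $\kappa<\infty$, and \eqref{eq:F} yields $1-F(\lambda)\sim\kappa\lambda^2$. \qed
\end{proof}

\section{Other sources of intransitivity (Proof of Theorem \ref{thm:other})}\label{sec:other}

\subsection{Majority of three criteria}

Let $w$ refer to the woman in question. It is classical that $w(k)=O(k^{-1/2})$ for $k\le n$ \cite{May71}, and we include the short argument. Generate her rankings from independent uniform marks in $[0,1]$, smaller being better. A man whose three marks are $y_1\le y_2\le y_3$, in some order, loses to each other man independently with probability at least $y_2y_3$. Hence, for $2\le k\le n$,
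\[
w(k)\le6k\int_0^1y_2\int_{y_2}^1e^{-(k-1)y_2y_3}\,dy_3\,dy_2\le\frac{6k}{k-1}\int_0^\infty e^{-(k-1)y^2}dy=O(k^{-1/2}).
\]

A sample without a winner acquires one only if the newcomer wins. At the $k$th arrival the newcomer wins with probability $w(k)/k$. So the probability that any of her samples of size at least $k_0$ has a winner is at most
\[
w(k_0)+\sum_{k_0<k\le n}\frac{w(k)}k=O(k_0^{-1/2}).
\]
Whp she has met at least $k_0=\lceil\frac14\ln n\rceil$ men by time $\frac12\ln n$. With \eqref{eq:early}, this shows that $H=\infty$ whp. Part (a) follows from Theorem~\ref{thm:main}. \qed

\subsection{Unnoticed differences}

Samples of one or two men have a winner. For $3\le k\le n$, let $D$ be the gap between the best and the third best of $k$ marks. It is distributed as the second smallest of $k$ uniform variables. So $\Pr[D\le z]=\Theta(\min(1,k^2z^2))$.

If $D>2\rho$, then either the best man leads all others by more than $\rho$, or the best two do. In both cases there is a winner. If $D\le\rho$, then the men within $\rho$ of the best form a uniformly random tournament on some number $r\ge3$ of vertices. A winner of the sample must be a winner of this tournament, which has one with probability $r2^{1-r}\le3/4$.

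Thus $1-w(k)=\Theta(\min(1,k^2\rho^2))$. Consequently $m(2\ln n)=O(1/n+n\rho^2\ln^2n)$, and $m(t)=\Omega(n\min(1,\rho^2t^2))$ for $\frac12\ln n\le t\le2n/\ln n$. Part (b) follows from Corollary~\ref{cor:m}. \qed

\subsection{A reliable list of favourites}

Take $\delta=\gamma/3$. A sample containing a favourite has a winner, and a sample of $k$ men misses all favourites with probability at most $(1-\ell/n)^k$. Hence $m(t)\le ne^{-t\ell/n}$. If $\ell\ge(1+\gamma)\ln^2n$, this tends to zero at $t=(1-\delta)n/\ln n$.

Now let $\ell\le(1-\gamma)\ln^2n$ and $3\le k\le(1+2\delta)n/\ln n$. A sample of $k$ men misses all favourites with probability at least
\[
\Big(1-\frac k{n-\ell}\Big)^{\ell}\ge n^{-(1-\gamma)(1+3\delta)}=n^{\gamma^2-1}.
\]
Given this, it has no winner with probability at least $1/4$. So $m(t)\ge n^{\gamma^2}/8$ for $\frac12\ln n\le t\le(1+\delta)n/\ln n$. Both halves of part (c) follow from Corollary~\ref{cor:m}. \qed

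\end{document}
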